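# A characterization of the distributions that are insensitive to the naive Bayes assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

The naive Bayes classifier can make optimal decisions on dependent features. Rish, Hellerstein and Thathachar asked for a characterization of the distributions on which its independence assumption is harmless. This paper gives one for two equally likely classes, requiring that optimality persist when the class-conditional marginals vary. First, we solve the exact problem under arbitrary deterministic constraints among the features. Exact optimality is possible if and only if the features form unconstrained blocks of equal size, each consisting of relabeled copies of one feature, and we list all families of distributions that achieve it. Next, we solve the approximate problem in high dimensions. For marginals bounded away from zero, a distribution belongs to a family on which naive Bayes is nearly optimal if and only if no halfspace distinguishes it noticeably from the product of its marginals. Our bound on that distinguishing advantage has dimension-free constants and a nearly optimal rate. It follows that uniformly near-optimal decisions force nearly calibrated probabilities. Finally, we show that exact optimality is compatible with almost maximal mutual information among the features.

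## 1. Introduction

The naive Bayes classifier replaces each class-conditional distribution by the product of its marginals. The usual explanation of its success is that a poor probability estimate can still select the right class (Domingos & Pazzani, 1997). Rish et al. (2001) showed that, for equal priors, naive Bayes is optimal at two opposite extremes: independent features, and features that are one-to-one functions of each other. Their simulations found its worst behavior in between, and found mutual information to be a poor predictor of its error. They named as their ultimate goal a characterization of the distributions that are insensitive to the independence assumption.

Which distributions are these? For a single pair of classes, one can write down conditions under which the naive and true decisions agree at each example (Domingos & Pazzani, 1997; Zhang, 2004). Such agreement may be a numerical accident. The known structural results say more, because they hold whatever the marginals of the two classes are. Besides the two extremes, Kuncheva (2006) proved optimality for two binary features with the same covariance in both classes, and showed that this fails for three features. Error bounds are known for two binary features (Kuncheva & Hoare, 2008) and for Gaussian classes (Bickel & Levina, 2004). To our knowledge, no earlier result determines which kinds of dependence allow such uniform optimality.

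We call any rule that assigns a joint distribution to each choice of marginals a *dependence law*. No parametric form or continuity is assumed. We ask when naive Bayes is optimal, or nearly so, for every two classes produced by one law, as the marginals range over an open set.

First, we find all laws with exact optimality (Theorems 3 and 4). The two extremes and Kuncheva's example are special cases of a single finite-dimensional list.

Next, we prove our main result (Theorem 8). Let $\operatorname{sens}(P)$ be the infimum, over laws containing $P$, of the worst-case excess error of naive Bayes. Let $\operatorname{disc}(P)$ be the largest difference between the probabilities that $P$ and the product of its marginals give to a halfspace. For $n$ features and any small $s\ge\operatorname{sens}(P)$,

$$c\,\operatorname{sens}(P)\ \le\ \operatorname{disc}(P)\ \le\ C\left(\frac{\log\log(1/s)}{\sqrt{\log(1/s)}}+\sqrt{\frac{\log n}{n}}\right),$$

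with constants independent of $n$. Thus the insensitive distributions are those that *fool halfspaces*, a notion from complexity theory (Diakonikolas et al., 2010a). The second inequality is the harder one. It says that when dependence is visible to a linear test, no way of sharing that dependence between the classes can make it cancel uniformly.

Finally, we construct strongly dependent insensitive distributions. They explain why mutual information fails as a predictor, and show that both square roots above are optimal.

As in Rish et al. (2001), the true marginals are given to the classifier, so estimation error plays no role. Priors are equal throughout.

## 2. Definitions and Background

Let $\Omega=D_1\times\dots\times D_n$, where each domain $D_i$ is finite and has at least two values. A *marginal vector* $q=(q_i(a))$ consists of a distribution on each $D_i$. Its product distribution is $u_q(x)=\prod_i q_i(x_i)$.

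A function is *additive* if it has the form $f(x)=f_0+\sum_i f_i(x_i)$. A *halfspace* is a set $\{f\ge0\}$ with $f$ additive. Since $\Omega$ is finite, the complement of a halfspace is a halfspace. For a signed measure $W$ we write $W[f]=\sum_xW(x)f(x)$. We also write $\Delta_\eta F(t)=F(t+\eta)-F(t)$.

Consider two equally likely classes with distributions $P,Q$ and marginal vectors $p,q$. Naive Bayes compares $u_p(x)$ with $u_q(x)$ and breaks ties by a fair coin. Its error exceeds the Bayes risk by

$$r(P,Q)=\tfrac12\sum_x|P(x)-Q(x)|\,\Pr(\text{naive Bayes picks the less probable class at }x).$$

In particular,

$$\sum_{x:\,u_p(x)\le u_q(x)}(P(x)-Q(x))_+\le4\,r(P,Q).\tag{1}$$

A *dependence law* on a set $U$ of marginal vectors is a family $(P_q)_{q\in U}$ in which $P_q$ has marginal vector $q$. Its *regret* is $\sup_{q,q'\in U}r(P_q,P_{q'})$. The following lemma relates small regret to monotone dependence of the true probabilities on their naive estimates.

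**Lemma 1** *(a) Let a law have regret at most $\varepsilon$, and let $\mathcal Q\subseteq U$ be finite. There are nondecreasing functions $F_x\ge0$ such that, for $q\in\mathcal Q$,*

$$F_x(u_q(x))\ge P_q(x),\qquad \sum_x\big(F_x(u_q(x))-P_q(x)\big)\le4|\mathcal Q|\varepsilon.$$

*If $\varepsilon=0$, they can be chosen so that $P_q(x)=F_x(u_q(x))$ for all $q\in U$.*

*(b) If nondecreasing functions $F_x$ satisfy $\sum_x|P_q(x)-F_x(u_q(x))|\le\varepsilon$ for all $q\in U$, then the regret is at most $\varepsilon$.*

**Proof.** (a) Let $F_x(u)$ be the supremum of $0$ and all $P_{q'}(x)$ with $q'\in\mathcal Q$ and $u_{q'}(x)\le u$. Then

$$0\le F_x(u_q(x))-P_q(x)\le\sum_{q'\in\mathcal Q}(P_{q'}(x)-P_q(x))_+\,\mathbf 1[u_{q'}(x)\le u_q(x)].$$

Sum over $x$ and apply (1). If $\varepsilon=0$, every term on the right vanishes, so the definition works with $\mathcal Q=U$.

(b) Wherever naive Bayes may pick the less probable class, $P_q(x)-P_{q'}(x)$ and $F_x(u_q(x))-F_x(u_{q'}(x))$ have a nonpositive product. There, $|P_q(x)-P_{q'}(x)|$ is at most the sum of the two approximation errors. Sum over $x$ and divide by two. ■

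## 3. Naive Bayes on zero-regret problems

Deterministic dependencies are described by a set $S\subseteq\Omega$ of possible examples. We assume that every value of every feature occurs in $S$. Let $e_x$ be the marginal vector of the point mass at $x$. The marginal vectors of distributions on $S$ form the polytope $M=\operatorname{conv}\{e_x:x\in S\}$, of dimension $d\ge1$.

In this section $U\subseteq M$ is nonempty, convex, and open in the affine hull of $M$. It may be arbitrarily small. All entries of its vectors are positive.

The first lemma shows that any zero-regret law on $U$ implies the existence of a very special one on all of $M$. The finite-dimensionality argument in its proof is classical in web geometry (see Pereira & Pirio, 2015).

**Lemma 2** *Suppose that some zero-regret law on $U$ is supported in $S$. Put $\lambda=\sum_i(|D_i|-1)/d$. Then*

$$\sum_{x\in S}u_q(x)^{1/\lambda}e_x=q\qquad\text{for all }q\in M.\tag{2}$$

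**Proof.** If $d=1$, then $S$ consists of two examples that differ in every feature. Thus $\lambda=n$, and (2) is immediate. Assume $d\ge2$.

Put $t_x(q)=\log u_q(x)$. By Lemma 1 there are bounded nondecreasing functions $\varphi_x$ with $\sum_{x\in S}\varphi_x(t_x(q))e_x=q$ on $U$. In particular, $\sum_x\varphi_x(t_x)=1$.

Give the direction space $T$ of $M$ the inner product

$$\langle v,w\rangle_q=\sum_{i,a}\frac{v_i(a)w_i(a)}{q_i(a)}.$$

The gradient of $t_x$ is then $e_x-q$. Choose $q^0\in U$ on no line through two of the points $e_x$. Near $q^0$, the differentials $dt_x$ are pairwise linearly independent.

*Smoothness.* Restrict to a plane through $q^0$ on which the differentials remain pairwise independent. Fix $x$ and choose local coordinates $(t,y)$ with $t=t_x$. Then

$$\varphi_x(t)=1-\sum_{x'\ne x}\varphi_{x'}(t_{x'}(t,y)),\qquad \partial_yt_{x'}\ne0.$$

Integrate against a narrow smooth probability density in $y$. In each term, use $t_{x'}$ as the variable of integration. All dependence on $t$ moves into a smooth kernel, so $\varphi_x$ is smooth near $t_x(q^0)$.

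*Finite dimension.* Let $\mathcal W$ be the space of tuples $\psi=(\psi_x)$ of smooth germs at the points $t_x(q^0)$ that satisfy

$$\sum_x\psi_x(t_x(q))e_x=\mu(\psi)\,q\tag{3}$$

near $q^0$, for some constant $\mu(\psi)$. Such a tuple satisfies $\sum_x\psi_x(t_x)=\mu(\psi)$. Differentiate this identity $r=|S|$ times.

The $r$-th powers of $|S|$ pairwise independent linear forms are linearly independent. We can therefore express each $\psi_x^{(r)}(t_x)$ linearly through lower derivatives, with smooth coefficients. Hence the vector $(\psi_x^{(j)}(t_x))_{x\in S,\,j<r}$ solves a linear differential equation along each ray from $q^0$. It is determined by its value at $q^0$, so $\mathcal W$ has finite dimension.

*Invariance under differentiation.* Let $\psi\in\mathcal W$. Write $g_x=\psi_x'(t_x(q))$ and $\nu=\sum_xg_x$. The gradient of $\sum_x\psi_x(t_x)$ vanishes, so $\sum_xg_xe_x=\nu q$. Using this in the derivative of (3) gives

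$$\sum_xg_x\langle e_x-q,v\rangle_q\,(e_x-q)=\mu(\psi)\,v\qquad(v\in T).$$

Take the trace on $T$. Since $\|e_x-q\|_q^2=\sum_i1/q_i(x_i)-n$, we obtain

$$\mu(\psi)\,d=\sum_{i,a}\frac{\nu q_i(a)}{q_i(a)}-n\nu=\nu\sum_i(|D_i|-1).$$

Thus $\nu=\mu(\psi)/\lambda$ does not depend on $q$. The map $\partial\psi=(\psi'_x)$ therefore sends $\mathcal W$ to itself, and $\mu\circ\partial=\mu/\lambda$.

*Conclusion.* Split $\mathcal W$ into invariant subspaces on which $\partial-1/\lambda$ is respectively nilpotent and invertible. The functional $\mu$ vanishes on the second. Since $\mu(\varphi)=1$, the first contains some $\psi$ with $\mu(\psi)=1$. Each $\psi_x(t)$ is $e^{t/\lambda}$ times a polynomial.

For every $j\ge0$, the tuple $(\lambda\partial)^j\psi$ has the same form and satisfies (3) with $\mu=1$. By analyticity it does so on the whole relative interior of $M$. Let $q\to e_x$. Then $t_x\to0$ and every other $t_{x'}\to-\infty$, so $\lambda^j\psi_x^{(j)}(0)=1$. Hence $\psi_x(t)=e^{t/\lambda}$, and (2) follows by continuity. ■

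**Theorem 3** *A zero-regret law on $U$ supported in $S$ exists if and only if the features can be divided into blocks such that:*

1. *on $S$, the features in each block are one-to-one functions of each other;*
2. *every combination of values of the different blocks occurs in $S$;*
3. *all blocks have the same size.*

**Proof.** If such blocks have size $\lambda$, make them independent. Then $P_q=u_q^{1/\lambda}$ on $S$ and $P_q=0$ elsewhere, so Lemma 1(b) gives zero regret.

Conversely, assume (2). Fix $x\in S$, a feature $i$, and a value $a\ne x_i$. Put $B(z)=\{j:z_j\ne x_j\}$. Substitute $q=(1-\beta)e_x+\beta w$, with $w$ in the relative interior of $M$. As $\beta\to0$, entry $(i,a)$ of (2) reads

$$\beta w_i(a)=\sum_{z\in S:\,z_i=a}(1+o(1))\,\beta^{|B(z)|/\lambda}\prod_{j\in B(z)}w_j(z_j)^{1/\lambda}.$$

All terms are positive. Hence the smallest $|B(z)|$ in the sum equals $\lambda$, and

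$$w_i(a)=\sum_{z\in S:\,z_i=a,\ |B(z)|=\lambda}\ \prod_{j\in B(z)}w_j(z_j)^{1/\lambda}.$$

Each term is a geometric mean $G$ of positive affine functions $l_j$. Along any line, $-G''/G$ is the variance of the numbers $l_j'/l_j$. The left side is affine, so all these variances vanish. The factors within each term are therefore proportional.

Fix one $z$ in this sum. Evaluating at the vertices of $M$ shows that the sets $\{y\in S:y_j=z_j\}$ coincide for $j\in B(z)$. Exchanging $x$ and $z$ shows the same for the sets $\{y\in S:y_j=x_j\}$.

Let $J(i,a)$ be the set of features having $\{y\in S:y_i=a\}$ as a level set. We have shown that $B(z)$ is contained in both $J(i,a)$ and $J(i,x_i)$. Any feature in either set separates $x$ from $z$, so

$$J(i,a)=B(z)=J(i,x_i).$$

Since $x$ and $a\ne x_i$ were arbitrary, $J(i,a)$ does not depend on $a$. It is the set of features inducing the same partition of $S$ as feature $i$, and it has size $\lambda$. This proves conditions 1 and 3. Passing from $x$ to $z$ changes one block to a prescribed value and leaves the others unchanged, which proves condition 2. ■

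The two extremes of Rish et al. (2001) are the cases $\lambda=1$ and $\lambda=n$. Keeping one feature from each block does not change the decisions of naive Bayes. It therefore remains to list the laws when $S=\Omega$. The equation involved is related to the sum form equations of information theory (Aczél & Daróczy, 1975).

**Theorem 4** *Let $S=\Omega$. The zero-regret laws on $U$ are exactly the families $P_q(x)=F_x(u_q(x))$ with*

$$F_x(u)=u+\sum_{j=0}^{n-2}c_j(x)(\log u)^j,\tag{4}$$

*where each $c_j:\Omega\to\mathbb R$ has zero marginal sums on every set of $j+1$ features, and each $F_x$ is nonnegative and nondecreasing on $\{u_q(x):q\in U\}$.*

**Proof.** Given a zero-regret law, take $F_x$ from Lemma 1 and put $G_x(t)=F_x(e^t)-e^t$. Fix $q^0\in U$. We claim that, for all real arrays $(h_j(b))$ near $(\log q_j^0(b))$ and all $i,a$,

$$\sum_{x:\,x_i=a}G_x\Big(\sum_jh_j(x_j)\Big)=0.\tag{5}$$

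For $j\ne i$, let $q_j=e^{h_j}/Z_j$, where $Z_j$ normalizes. Choose $q_i$ near $q_i^0$ with $q_i(a)=e^{h_i(a)}\prod_{j\ne i}Z_j$. Then $q\in U$, and $\log u_q(x)=\sum_jh_j(x_j)$ whenever $x_i=a$. So (5) says that $P_q$ and $u_q$ agree on the event $x_i=a$, which is true.

Fix $x$ with $x_i=a$. Take a small difference of (5) in each variable $h_j(x_j)$, $j\ne i$. Only the term of $x$ survives, so $\Delta_\eta^{n-1}G_x=0$ locally for all small $\eta$. The distributional derivative of order $n-1$ therefore vanishes on the interval $\{\log u_q(x):q\in U\}$. Thus $G_x$ equals a polynomial of degree at most $n-2$ almost everywhere on this interval. Monotonicity of $F_x$ gives equality everywhere, proving (4).

Now (5) is a polynomial identity in the array. Its part of degree $j$ is

$$\sum_xc_j(x)\,\mathbf 1[x_i=a]\Big(\sum_lh_l(x_l)\Big)^j=0.$$

Comparing coefficients shows that these identities are equivalent to the stated marginal conditions.

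Conversely, those conditions imply (5), so (4) has the right marginals. Lemma 1(b) then gives zero regret. ■

For $n=2$, the theorem gives $P_q=u_q+c_0$. For binary features this is Kuncheva's equal covariance condition, which is therefore also necessary. The logarithmic terms first appear with three features.

## 4. Naive Bayes on high-dimensional distributions

We now allow positive regret and seek bounds that do not deteriorate with $n$. Fix $\alpha\in(0,1/2]$ and $\rho\in(0,1]$. Let $P$ be any distribution on $\Omega$ whose marginal vector $p$ has all entries at least $\alpha$. Put

$$U_\rho(p)=\{q:\ |\log(q_i(a)/p_i(a))|<\rho\text{ for all }i,a\}.$$

A law *through $P$* is a law on $U_\rho(p)$ with $P_p=P$. Define the *sensitivity* and the *halfspace discrepancy* of $P$ by

$$\operatorname{sens}(P)=\inf\{\text{regret of a law through }P\},\qquad
\operatorname{disc}(P)=\max_{\text{halfspaces }H}|P(H)-u_p(H)|.$$

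Below, $c,C,c_1,c_2,c_3$ are positive constants depending only on $\alpha$ and $\rho$. The values of $c$ and $C$ may change between lines. "Large" means larger than such a constant. We write

$$\ell_q=\log(u_q/u_p),\qquad\Lambda(g)=\log u_p[e^g].$$

The first lemma constructs laws with small regret. Its last step is a standard repair of marginals (compare Altschuler et al., 2017).

**Lemma 5** *Let $B(t)=e^t$ for $t\le0$, and let both $B(t)$ and $e^t-B(t)$ be nondecreasing on $\mathbb R$. Suppose that*

$$\big|(P-u_p)\big[B(\ell_q)\mathbf 1[x_i=a]\big]\big|\le\eta$$

*for all $q\in U_\rho(p)$ and all $i,a$. Then $\operatorname{sens}(P)\le9\eta/\alpha$.*

**Proof.** Put

$$W_q=u_p\cdot(e^{\ell_q}-B(\ell_q))+P\cdot B(\ell_q).$$

Each $W_q(x)$ is a nonnegative nondecreasing function of $u_q(x)$, and $W_p=P$. Since $q_i(a)\ge\alpha/3$, the marginals of $W_q$ lie between $(1-\kappa)q$ and $(1+\kappa)q$, where $\kappa=3\eta/\alpha$.

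The marginals of $W_q/(1+\kappa)$ are at most $q$. Their deficits have the same total for every feature, at most $2\kappa$. Add a product measure whose marginals are these deficits. The result is a distribution $P_q$ with marginals $q$ and $\|P_q-W_q\|_1\le3\kappa$. For $q=p$, use $P$ itself. Lemma 1(b) completes the proof. ■

The converse takes two lemmas. The first extends the normalization of probabilities from a short interval of log-likelihood ratios to a half-line. This is where we use the presence of many features. Call an additive function *gentle* if each summand satisfies $\max g_i-\min g_i\le\rho/4$. Put $\gamma=\alpha\rho/32$.

**Lemma 6** *Let $m\le n$ be large, and suppose that a law through $P$ has regret at most $m^{-32m}$. Let $\mathcal G$ be a set of at most $m^m$ gentle functions. There are nondecreasing functions $\varphi_x\ge0$ with $\varphi_x(0)\ge P(x)$ such that $G_x(t)=\varphi_x(t)-u_p(x)e^t$ satisfies*

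$$\Big|\sum_xG_x(s+g(x))\Big|\le e^{-cm}\qquad\text{for all }g\in\mathcal G\text{ and }s\le\gamma-\Lambda(g).$$

**Proof.** Subtracting constants, assume $\Lambda(g)=0$ for all $g\in\mathcal G$.

*Step 1: realizing additive functions.* Let $h$ be additive, with summands of oscillation at most $\rho/2$ and with $|\Lambda(h)|\le2\gamma$. For each $a\in D_1$ there is $q=q(h,a)\in U_\rho(p)$ such that $\ell_q=h$ on $\{x_1=a\}$.

To construct it, start from $q_i\propto p_ie^{h_i}$. This gives $\ell_q=h-\Lambda(h)$ and $|\log(q_i/p_i)|\le\rho/2$. Multiply $q_1(a)$ by $e^{\Lambda(h)}$, and compensate at one other value of the first feature. The amount moved is at most $\alpha\rho/8$, and both entries were at least $\alpha/2$. Their logarithms change by less than $\rho/2$, as required.

*Step 2: a finite set of comparisons.* Fix values $a_i\in D_i$ and let $N(x)=\sum_{i\le m}\mathbf 1[x_i=a_i]$. Consider the functions

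$$h=s+\beta N+g,\qquad g\in\mathcal G,\quad|\beta|\le\rho/4,\quad|\Lambda(h)|\le2\gamma.$$

Let $\mathcal Q$ consist of $p$ and all $q(h,a)$ for which $s$ and $\beta$ are multiples of $\delta=m^{-10m}$. Then $|\mathcal Q|\le Cm^{21m}$. Apply Lemma 1(a) and put $\varphi_x(t)=F_x(u_p(x)e^t)$.

For $h$ on this grid and $q=q(h,a)$, the measures $P_q$ and $u_q$ agree on the event $x_1=a$. Hence $|\sum_{x:\,x_1=a}G_x(h(x))|\le Cm^{-11m}$, and we can sum over $a$.

To leave the grid we use monotonicity. If $h^-\le h\le h^+\le h^-+\delta'$ on a set $A$, then

$$\Big|\sum_{x\in A}G_x(h(x))\Big|\le\max_\pm\Big|\sum_{x\in A}G_x(h^\pm(x))\Big|+\delta'u_p[e^{h^+}].\tag{6}$$

Rounding $\beta$ toward zero and shifting $s$ gives grid functions $h^\pm$ with $\delta'=6m\delta$. Consequently

$$\Big|\sum_xG_x(h(x))\Big|\le m^{-9m}\qquad\text{whenever }|\beta|\le\rho/4,\ |\Lambda(h)|\le\gamma.\tag{7}$$

*Step 3: small differences on a long interval.* Fix $g$ and define

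$$\Phi_j(t)=\sum_{x:\,N(x)=j}G_x(t+g(x)),\qquad \Phi=\sum_{j=0}^m\Phi_j,\qquad L(\beta)=\Lambda(g+\beta N).$$

By (7), $|\sum_j\Phi_j(s+\beta j)|\le m^{-9m}$ when $|\beta|\le\rho/4$ and $|s+L(\beta)|\le\gamma$.

We have $L(0)=0$ and $0\le L'\le m$. Also $L''\ge cm$ for $|\beta|\le\rho/4$, since $L''$ is a sum of $m$ Bernoulli variances with parameters in $[\alpha/2,1-\alpha/2]$. The function $\beta j-L(\beta)$ vanishes at zero, and the average of its values at $\pm\rho/8$ is at most $-c_1m$. We take $c_1\le1/2$. For every $j$ and every $t\in[-c_1m,0]$, there is therefore a point $(s,\beta)$ with

$$s+\beta j=t,\qquad s+L(\beta)=0,\qquad|\beta|\le\rho/8.$$

Let $\eta=m^{-3}$. Starting at this point, take one difference along each of the $m$ vectors

$$\frac{\eta}{j-j'}(-j',1),\qquad j'\in\{0,\dots,m\}\setminus\{j\}.$$

The difference indexed by $j'$ annihilates $\Phi_{j'}(s+\beta j')$ and acts on $\Phi_j$ as $\Delta_\eta$. In total, $\beta$ moves by at most $m^{-2}$ and $s+L(\beta)$ by at most $2/m$, so (7) applies at every point used. Thus $|\Delta_\eta^m\Phi_j(t)|\le2^mm^{-9m}$, and

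$$|\Delta_\eta^m\Phi|\le E:=(m+1)2^mm^{-9m}\qquad\text{on }[-c_1m,0].$$

*Step 4: propagation.* Taking $\beta=0$ in (7) gives $|\Phi|\le m^{-9m}$ on $[-\gamma,\gamma]$. In particular, $|\Delta_\eta^r\Phi|\le E$ on $(0,\eta]$ for all $r\le m$.

Let $K_r$ be the larger of $E$ and $\sup_{[-c_1m,0]}|\Delta_\eta^r\Phi|$. Every point of $[-c_1m,0]$ reaches $(0,\eta]$ in at most $m^4-1$ steps of length $\eta$. Telescoping gives $K_{r-1}\le m^4K_r$. Hence $K_0\le m^{4m}E\le e^{-m}$.

It remains to consider $t<-c_1m$. By monotonicity, both $\sum_x\varphi_x(t+g(x))$ and $e^t$ lie in $[0,e^{-c_1m}+e^{-m}]$. Their difference is $\Phi(t)$, so the bound holds there too. ■

The next lemma extracts moments from this identity. For $y\in D_1\times\dots\times D_k$, let $\mathbf 1_y$ be the indicator that the first $k$ features equal $y$.

We use two elementary facts. If $V$ is a sum of $r$ independent uniform variables on $[0,\eta]$ and $F$ is an $r$-fold integral, then

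$$\Delta_\eta^rF(t)=\eta^r\,\mathbb E F^{(r)}(t+V).\tag{8}$$

Also, a centered function of one feature with standard deviation $v$ is bounded by $v/\sqrt\alpha$. By Hoeffding's lemma, an additive $z$ with mean zero and variance one under $u_p$ therefore satisfies

$$\Lambda(\theta z)\le\theta^2/(2\alpha),\qquad u_p[|z|^k]\le(Ck)^{k/2}.\tag{9}$$

**Lemma 7** *Let $m$ and the law be as in Lemma 6. Let $k$ be the largest even integer not exceeding $c_2m/\log m$, where $c_2$ is sufficiently small. Let $z$ be an additive function of features $k+1,\dots,n$, with mean zero and variance one under $u_p$. There are nonnegative measures $P',Q'$ such that:*

1. *$P'\ge P$ outside a set of $P$-probability at most $e^{-cm}$;*
2. *$Q'\le e^{3/m}u_p$;*
3. *$\sum_y|(P'-Q')[z^j\mathbf 1_y]|\le e^{-cm}$ for $0\le j\le k$.*

**Proof.** Until $c_2$ is chosen at the end, we use only $k\le m$. Put $\eta=m^{-2}$ and $\theta_0=\rho\sqrt\alpha/8$. Consider

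$$g=\theta z+\eta\sum_{i\in I}\mathbf 1[x_i=y_i],\qquad 0\le\theta\le\eta,\quad I\subseteq\{1,\dots,k\},\tag{10}$$

for all $y$. Let $\mathcal G$ consist of $\pm\theta_0z$ and those functions (10) in which $\theta$ is a multiple of $e^{-m}$. These functions are gentle, and there are at most $2+(2/\alpha)^m(e^m+1)\le m^m$ of them. Take $\varphi_x$ and $G_x$ from Lemma 6. The functions (10) have $\Lambda(g)\le2/m$, so for those in $\mathcal G$ the lemma covers all $s\le2/m$.

*Truncation.* Let $\Omega'=\{|z|\le m\}$. Outside $\Omega'$, both $0$ and $s+g$ are at most $\theta_0(|z|-m/2)$, for $g$ in (10) and $s\le2/m$. Lemma 6 for $\pm\theta_0z$, together with (9), gives

$$\sum_x\varphi_x\big(\theta_0(|z(x)|-m/2)\big)\le e^{-cm}.$$

The same bound holds with $u_p(x)e^t$ in place of $\varphi_x(t)$. Thus $P(\Omega\setminus\Omega')\le e^{-cm}$, and restricting the sums for (10) to $\Omega'$ costs at most $e^{-cm}$. On $\Omega'$, rounding $\theta$ changes $g$ by at most $me^{-m}$. By (6), we may therefore allow all $\theta\in[0,\eta]$ when $s\le1/m$.

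Put $G_x^{[0]}(t)=G_x(t)\mathbf 1[t\ge-m]$. Replacing $G_x$ by $G_x^{[0]}$ costs at most $\sum_x\varphi_x(-m)+e^{-m}\le e^{-cm}$, by Lemma 6 with $g=0$. Altogether,

$$\Big|\sum_{x\in\Omega'}G_x^{[0]}(s+g(x))\Big|\le e^{-cm}\tag{11}$$

for every $g$ in (10) and every $s\le1/m$. The sum vanishes for $s<-m-1$.

*Fixing the first $k$ features.* Let $G_x^{[r]}$ be the $r$-fold integral of $G_x^{[0]}$ from $-\infty$. Fix $y$ and $0\le j\le k$. Integrate (11) $k+j$ times in $s$ and put $s=1/m$. This multiplies the bound by at most $(m+2)^{2k}$.

Now sum over $I$ with signs $(-1)^{k-|I|}$. Every example whose first $k$ features differ from $y$ cancels. On the others, the signed sum acts as $\Delta_\eta^k$. Let $V$ be a sum of $k$ independent uniform variables on $[0,\eta]$. By (8), the function

$$A_j(\theta)=\sum_{x\in\Omega'}\mathbf 1_y(x)\,\mathbb E\,G_x^{[j]}\big(1/m+V+\theta z(x)\big)$$

satisfies $|A_j|\le m^{5k}e^{-cm}$ on $[0,\eta]$.

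*Extracting powers of $z$.* Let $\Theta$ be a sum of $k$ independent uniform variables on $[0,\eta/k]$, independent of $V$. Applying (8) to $j$ of its summands gives

$$|\mathbb E A_j^{(j)}(\Theta)|\le(2k/\eta)^j\sup_{[0,\eta]}|A_j|\le m^{9k}e^{-cm}.$$

Put $\tau_x=1/m+V+\Theta z(x)$. For $x\in\Omega'$ we have $0\le\tau_x\le3/m$. Define

$$P'(x)=\mathbb E\,\varphi_x(\tau_x),\qquad Q'(x)=u_p(x)\,\mathbb E\,e^{\tau_x}$$

on $\Omega'$, and let both vanish elsewhere. Properties 1 and 2 follow from the range of $\tau_x$. Moreover,

$$\mathbb E A_j^{(j)}(\Theta)=(P'-Q')[z^j\mathbf 1_y].$$

Summing over $y$ gives the bound $m^{10k}e^{-cm}$, with $c$ independent of $c_2$. Choosing $c_2\le c/20$ proves property 3. ■

The final step uses two classical results.

*Beurling's majorant* (Vaaler, 1985). There is an entire function $w$ of exponential type $2\pi$ such that, for real $t$,

$$\mathbf 1[t\ge0]\le w(t)\le\mathbf 1[t\ge0]+\Big(\frac{\sin\pi t}{\pi t}\Big)^2.$$

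Bernstein's inequality gives $|w^{(j)}|\le2(2\pi)^j$ on $\mathbb R$.

*Esseen's inequality* (Esseen, 1968). Let $Y_i$ be independent, and let $\tilde Y_i$ be the difference of two independent copies of $Y_i$. The probability that $\sum_iY_i$ lies in a given interval of length $\zeta$ is at most an absolute constant times

$$\Big(\sum_i\mathbb E\min(1,\tilde Y_i^2/\zeta^2)\Big)^{-1/2}.$$

We also borrow two ideas from work on bounded independence: separating the largest weights of a halfspace (Diakonikolas et al., 2010a), and Taylor expansion of a band-limited approximation (Diakonikolas et al., 2010b).

**Theorem 8** *For every $n$ and every $P$ with marginal probabilities at least $\alpha$:*

*(a) $\operatorname{sens}(P)\le(9/\alpha)\operatorname{disc}(P)$.*

*(b) If $m$ is an integer with $2\le m\le n$ and $\operatorname{sens}(P)<m^{-32m}$, then*

$$\operatorname{disc}(P)\le C\sqrt{\frac{\log m}{m}}.$$

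*In particular, along any sequence with $n\to\infty$ and $\alpha,\rho$ fixed, $\operatorname{sens}(P)\to0$ if and only if $\operatorname{disc}(P)\to0$.*

**Proof.** (a) Take $B(t)=\min(e^t,1)$. Then

$$B(\ell_q)\mathbf 1[x_i=a]=\int_0^1\mathbf 1[\ell_q\ge\log v,\ x_i=a]\,dv.$$

Each event in the integral is a halfspace: subtract a large constant from $\ell_q$ when $x_i\ne a$. Lemma 5 therefore applies with $\eta=\operatorname{disc}(P)$.

(b) By increasing $C$, we may assume that $m$ is large. Let $H=\{f\ge0\}$, where $f=f_0+\sum_if_i$ and the summands are centered under $u_p$. Perturbing $f$ without changing $H$, and reordering the features, we may assume that their standard deviations satisfy $v_1\ge\dots\ge v_n>0$.

Take $k$ from Lemma 7. Rescale $f$ so that $z=\sum_{i>k}f_i$ has variance one, and obtain $P',Q'$ from that lemma. On the event $\mathbf 1_y=1$ we have $f=b_y+z$, with $b_y$ constant.

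Put $R=c_3\sqrt k$. Expand $w(Rb_y+Rz)$ in powers of $z$ through degree $k-1$. The coefficient of $z^j$ has absolute value at most $2(2\pi R)^j/j!$, and the remainder at most $2(2\pi R)^kz^k/k!$. Property 3 of Lemma 7 gives

$$|(P'-Q')[w(Rf)]|\le2e^{2\pi R}e^{-cm}+4\frac{(2\pi R)^k}{k!}Q'[z^k].$$

By (9), the last term is at most $C2^{-k}$ if $c_3$ is small enough. The whole right side is then at most $C/m$. Properties 1 and 2 now yield

$$P(H)\le u_p[w(Rf)]+\frac Cm\le u_p(H)+C\,u_p\Big[\frac1{1+R^2f^2}\Big]+\frac Cm.\tag{12}$$

Let $\zeta=\max(1/R,v_k)$. Since $\tilde f_i^2\le4v_i^2/\alpha$ and $\mathbb E\tilde f_i^2=2v_i^2$,

$$\mathbb E\min(1,\tilde f_i^2/\zeta^2)\ge(\alpha/2)\min(1,v_i^2/\zeta^2).$$

If $\zeta=v_k$, the first $k$ terms sum to at least $\alpha k/2$. Otherwise, the remaining terms sum to at least $\alpha R^2/2$. By Esseen's inequality, $f$ lies in any interval of length $1/R$ with $u_p$-probability at most $C/\sqrt k$.

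Summing over consecutive intervals bounds the middle term on the right of (12) by $C/\sqrt k$. Thus $P(H)-u_p(H)\le C\sqrt{\log m/m}$. Apply this also to the complement of $H$. ■

The bound in the introduction follows by taking $m$ to be the smaller of $n$ and $\lfloor c\log(1/s)/\log\log(1/s)\rfloor$.

Part (a) supplies one good law through $P$. Part (b) restricts every law through $P$. For example, $\{x_i=a,\ x_j=b\}$ is a halfspace. A single pair of features with a fixed nonzero covariance therefore forces regret bounded away from zero for all large $n$, however the other class is made to depend on its marginals.

The theorem also limits the explanation that naive Bayes decides well despite badly wrong probabilities.

**Corollary 9** *Let a law on $U_\rho(p)$ have regret less than $m^{-32m}$, where $2\le m\le n$. Take classes $P_q,P_{q'}$ with $q,q'\in U_{\rho/2}(p)$. Let $Y$ indicate the first class, and let $\hat\pi=u_q/(u_q+u_{q'})$ be its naive Bayes probability. For every interval $I$,*

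$$\big|\mathbb E\big[(Y-\hat\pi)\mathbf 1[\hat\pi\in I]\big]\big|\le C\sqrt{\log m/m}.$$

**Proof.** Apply Theorem 8 to $P_q$ and $P_{q'}$, with parameters $\alpha/2$ and $\rho/2$. The expectation equals

$$\tfrac12P_q\big[(1-\hat\pi)\mathbf 1[\hat\pi\in I]\big]-\tfrac12P_{q'}\big[\hat\pi\,\mathbf 1[\hat\pi\in I]\big].$$

It vanishes when $P_q,P_{q'}$ are replaced by $u_q,u_{q'}$. Each integrand is a function of the additive score $\log(u_q/u_{q'})$, with total variation at most two. By summation by parts, the replacement changes the expectation by at most $\operatorname{disc}(P_q)+\operatorname{disc}(P_{q'})$. ■

## 5. Strong dependencies among features

Insensitive distributions can be very far from independent. In this section the features are binary, $p$ is uniform, and $u=u_p$. A distribution is *$d$-wise uniform* if every $d$ features are jointly uniform.

**Theorem 10** *Let $Q$ be $d$-wise uniform, where $2\le d\le n$, and put $\eta=2^{1-d}$. If $\rho\le(d-1)/(8n)$, there is a zero-regret law through $P=(1-\eta)Q+\eta u$.*

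**Proof.** Let $T(t)=\sum_{j<d}t^j/j!$ and define

$$P_q=u\cdot\big(e^{\ell_q}-(1-\eta)T(\ell_q)\big)+(1-\eta)\,Q\cdot T(\ell_q).$$

Then $P_p=P$. The function $T(\ell_q)\mathbf 1[x_i=a]$ has degree at most $d$, so it has the same expectation under $Q$ and $u$. Hence $P_q$ has marginals $q$.

We have $|\ell_q|\le(d-1)/8$. On this range, the relative errors of $T$ and $T'$ as approximations to $e^t$ are at most

$$\frac{e^{|t|}|t|^r}{r!}\le\Big(\frac{e^{9/8}}8\Big)^r\le\eta,$$

with $r=d$ and $r=d-1$ respectively. Thus $T$ and $e^t-(1-\eta)T$ are nonnegative and nondecreasing there. Apply Lemma 1(b). ■

Fix $\delta\in(0,1)$. By the Gilbert–Varshamov bound applied to the dual code, there is $\beta>0$ such that, for large $n$, some binary linear code of dimension at most $\delta n$ has a $\lfloor\beta n\rfloor$-wise uniform distribution (MacWilliams & Sloane, 1977). Theorem 10 then applies with $\rho$ independent of $n$.

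The resulting $P$ has entropy at most $\delta n+O(1)$ bits. Its total mutual information, the sum of the marginal entropies minus the joint entropy, is at least $(1-\delta)n-O(1)$ bits, out of a possible $n-1$. Yet its sensitivity is zero.

In contrast, take $n-1$ independent fair bits and duplicate one. The total mutual information is one bit, but the discrepancy is at least $1/4$. By Theorem 8, the sensitivity stays bounded away from zero for large $n$. Mutual information thus ranks these two distributions in the wrong order.

Finally, we show that the rate in Theorem 8(b) is nearly optimal.

**Theorem 11** *Let $\rho=1/16$.*

*(a) For $n\ge4$, there is $P$ with $\operatorname{sens}(P)=0$ and $\operatorname{disc}(P)\ge c/\sqrt n$.*

*(b) For $1\le k<n$, there is $P$ with $\operatorname{sens}(P)\le18\cdot4^{-k}$ and $\operatorname{disc}(P)\ge c/\sqrt k$.*

**Proof.** (a) Apply Theorem 10 to the uniform distribution on examples of even parity, with $d=n-1$. For an odd $j$ nearest to $n/2$, the event $\sum_ix_i=j$ has $u$-probability at least $c/\sqrt n$. Its $P$-probability is $\eta\le1/4$ times as large. This event is the difference of two nested halfspaces.

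(b) Let $P=(1+\chi)u$, where $\chi(x)=(-1)^{x_1+\dots+x_{k+1}}$. The argument in (a), applied to the first $k+1$ features, gives the discrepancy bound.

Let $V$ be a sum of $k$ independent uniform variables on $[0,1]$, and put

$$B(t)=\frac{\mathbb E\min(e^{t-V},1)}{\mathbb E\,e^{-V}}.$$

Then $B(t)=e^t$ for $t\le0$, and $0\le B'(t)\le e^t$. By (8), $|B^{(k)}|\le2^k(1-e^{-1})^{-k}\le4^k$.

In $u[\chi B(\ell_q)\mathbf 1[x_i=a]]$, first average over $k$ of the parity features other than $i$. This gives, up to sign, $2^{-k}$ times a mixed difference of $B$ with $k$ steps, each of length at most $2\rho$. The expectation therefore has absolute value at most $(4\rho)^k=4^{-k}$. Apply Lemma 5 with $\alpha=1/2$. ■

Thus the two terms of the bound in the introduction are optimal up to the factors $\log\log(1/s)$ and $\sqrt{\log n}$ respectively.

## 6. Conclusions

We have characterized the dependencies that naive Bayes can ignore as the class-conditional marginals vary. Exact optimality requires equal-size blocks of copies, and the laws on those blocks are given by formula (4). In high dimensions, near-optimality is attainable precisely when halfspaces cannot detect the dependence. The relevant data characteristic has a direct meaning: it is the advantage of the best linear classifier in distinguishing examples of a class from examples whose features were sampled independently from that class.

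The results assume equal priors and an open set of marginals, and the high-dimensional theorem assumes marginal probabilities bounded below. They do not describe optimality on a single problem, or on families whose marginals are tied together in other ways. Tied marginals and rare feature values both occur in text classification, and characterizing those cases remains open.
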